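\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\head}[1]{\par\vspace{12pt}\noindent{\bf #1}.\ }
\newcommand{\gap}{\par\vspace{12pt}}

\title{Non-Paternalistic Societies under Arbitrary Utility Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study societies of two or more people whose ethical order is a continuous and strictly increasing function of individual utility levels, defined on a connected open set with interval sections. A judgement assigns a verdict to every list of $k$ utility levels. It may concern risk, intensity or anything else, and it need not be continuous or monotone. The society respects it if it adopts a person's verdict whenever nobody else is affected. We prove that the society respects some judgement that is not locally ordinal if and only if, in suitable scales, its welfare function is additive ($k=2$), multilinear ($k=3$), or linear fractional in each variable (any $k\ge 4$). Every judgement that such a society respects is locally a function of the invariants of these scales. When continuous NM and Alt's utility functions exist, the one-person parts of Harsanyi's and Harvey's axioms force them to coincide, unless the society is additive and both are linear or exponential in the additive scales.
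\end{abstract}

\section{Introduction}
Economics has several ways of giving utility a cardinal meaning. The Neumann--Morgenstern (NM) utility function is read from choices among lotteries. The utility function of Alt (1936) is read from comparisons of improvements. Others are read from choice frequencies or from the willingness to wait. Nothing in the definitions ties these functions together, and Luce and Raiffa (1957) warned against identifying the first two. The distinction matters for utilitarianism. Harsanyi (1955) derived a sum of NM utilities from unanimity over lotteries, and Harvey (1999) derived a sum of Alt's utilities from unanimity over improvements. Whether the former is a sum of welfare at all was disputed by Sen (1976).

Hosoya (2023) showed that, on a sufficiently rich domain, a society that obeys both theorems leaves no room for the distinction: each person's NM utility is an Alt's utility. Fleurbaey and Mongin (2016) had obtained a closely related result. Hosoya added two observations. First, a third notion of utility would also coincide with these two, provided that it had a utilitarian theorem of its own. Second, he traced the strength of his assumptions to one consequence of Harsanyi's axiom: if a lottery affects only one person, the society must evaluate it as that person does.

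These observations lead to our question. Take the consequence just mentioned, which is a form of non-paternalism, as the only link between individual and social cardinal judgements. Let the underlying utility theory be arbitrary, and assume no utilitarian theorem for it. Which societies are possible, and which theories?

We answer this for continuous and strictly Paretian societies whose set of utility profiles is open, connected, and has interval sections. We model a utility theory by a \emph{judgement}, an arbitrary function of $k$ utility levels. If the society respects a judgement that is not locally ordinal, then it belongs to one of three classes. It is additive if $k=2$, multilinear if $k=3$, and linear fractional however large $k$ is, and the converses hold (Theorem 1). The scales in which the society takes this form depend only on the orders over sure states, and they govern locally every judgement that the society respects (Theorem 2). For continuous NM and Alt's utilities we find all exceptions to coincidence (Theorem 3). They occur only in additive societies. Hence utilitarianism is not needed for coincidence. Under non-paternalism it is the only case in which coincidence can fail.

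The closest earlier results come from multiattribute utility theory, where our axiom is called utility independence. It yields the multilinear form under expected utility (Keeney and Raiffa, 1976). Dyer and Sarin (1979) developed the parallel theory for intensities, and the exponential relations between additive and multiplicative representations are familiar from that literature. Fishburn (1984), Miyamoto and Wakker (1996) and Bleichrodt et al.\ (2011) went beyond expected utility, but within given functional forms. Mongin and Pivato (2015) assumed no functional form, but used the full Pareto principle and statewise dominance. The sovereignty axiom of Mori (2026) also covers lotteries in which other people bear risk, and is combined with expected utility. We assume neither a functional form nor dominance, and impose nothing on judgements that involve two people at once.

The proof rests on a classification of families of partially defined homeomorphisms of an interval (Proposition 1). Its list of translations, affine maps and M\"obius maps goes back to Lie, who treated smooth finite-dimensional groups. Without smoothness, Narens (1981) and Alper (1987) treated groups on the line with a bound on the number of fixed points, and Giblin and Markovic (2006) treated transitive groups on the circle that contain a nonconstant path. We use the first of these results, and we borrow from the second the strategy of raising the degree of transitivity through deformations that fix given points. Neither applies directly, because the maps generated by a society are only partially defined and come with no bound on their fixed points.

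Section 2 defines societies and judgements. Section 3 states the theorems, Section 4 examines their meaning and their limits, and Section 5 concludes. All theorems are proved in the appendix.

\section{Preliminaries}
\subsection{Regular Societies}
Fix $n\ge 2$ and a nonempty set $X$ of states. A {\bf society} is a list $(\succsim_0,...,\succsim_n)$ of weak orders on $X$, where $\succsim_0$ is the ethical order and the others are individual preferences. We call it {\bf regular} if each $\succsim_i$ has a representation $w_i:X\to\R$ such that the following hold.
\begin{enumerate}[1)]
\item The set $U=\{(w_1(x),...,w_n(x))\mid x\in X\}$ is open and connected in $\R^n$, and its intersection with each line parallel to an axis is convex.
\item $w_0=W(w_1,...,w_n)$, where $W:U\to\R$ is continuous and strictly increasing in each variable.
\end{enumerate}
The functions $w_i$ are only ordinal. Each $I_i=w_i(X)$ is an open interval, and we call its elements {\bf levels}. Fixing the levels $y$ of everyone except person $i$ gives a {\bf section} $s_{i,y}(a)=W(a,y)$. It is an increasing homeomorphism from an open subinterval of $I_i$ onto an open subinterval of $I_0$.

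\gap\noindent
{\bf NOTE}: We do not require $U$ to be a product, which is Hosoya's semi-separability. A society that satisfies the assumptions of his Theorem 3 becomes regular once we remove the people who are indifferent among all states, and then the states that are best or worst for someone.

\subsection{Judgements}
Let $k\ge 2$. A {\bf judgement on $k$ states} is a list $R=(R_0,...,R_n)$ of functions $R_i:I_i^k\to V$, where $V$ is any set of verdicts. The society {\bf respects} $R$ if
\begin{equation}\label{respect}
R_0(s_{i,y}(a_1),...,s_{i,y}(a_k))=R_i(a_1,...,a_k)
\end{equation}
for every section $s_{i,y}$ and all $a_1,...,a_k$ in its domain. In words, if everyone except $i$ is indifferent among $k$ states, then the social verdict on these states is the verdict of $i$.

We say that $R_i$ is {\bf ordinal on} an interval $N$ if it takes the same value at any two lists in $N^k$ whose entries are ordered alike. We call $R$ {\bf cardinal} if it is not locally ordinal, that is, if for some $i$ and some $a\in I_i$, the function $R_i$ is ordinal on no neighborhood of $a$.

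Here are three examples. In the first, $R_i(a,b,c)$ says whether $c$ is the certainty equivalent of a fair lottery between $a$ and $b$. In the second, it says whether the improvement from $a$ to $c$ is as strong as that from $c$ to $b$. Both are cardinal if, for all $a<b$, there is exactly one such $c$ and $a<c<b$. In the third, $R_i(a,b)$ is the probability of choosing $a$ over $b$. It is cardinal if it is strictly increasing in $a$.

\subsection{Three Classes of Societies}
A {\bf scale} on an interval is a continuous and strictly increasing real function. A regular society is {\bf additive} if there are scales $t_i$ on $I_i$ such that
\[t_0(w_0(x))=t_1(w_1(x))+\cdots+t_n(w_n(x))\quad\mbox{for all }x\in X.\]
It is {\bf multilinear} if there are scales in which $t_0$ is a polynomial in $t_1,...,t_n$ of degree one in each variable. It is {\bf linear fractional} if there are continuous and locally injective maps $t_i$ from $I_i$ to the projective line $\R\cup\{\infty\}$ in which every section is a M\"obius map:
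\[t_0\circ s_{i,y}=\frac{At_i+B}{Ct_i+D},\qquad AD-BC\neq 0,\]
with coefficients that depend on $(i,y)$. In this last definition we again call the maps $t_i$ scales. Each class is contained in the next.

\section{Main Result}
The first theorem determines which societies can be non-paternalistic about anything cardinal.

\head{Theorem 1} A regular society respects some cardinal judgement on $k$ states if and only if it is
\begin{enumerate}[(a)]
\item additive, when $k=2$;
\item multilinear, when $k=3$;
\item linear fractional, when $k\ge 4$.
\end{enumerate}

The second shows that all theories respected by such a society measure with the same scale. We say that $R$ {\bf locally depends only on} certain data if every point of every $I_i$ has a neighborhood $N$ such that $R_i$ agrees at any two lists in $N^k$ that are ordered alike and have the same data.

\head{Theorem 2} Suppose that a regular society respects a judgement $R$ on any number of states.
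\begin{enumerate}[(a)]
\item If the society is additive with scales $(t_i)$, then $R$ locally depends only on the differences of the numbers $t_i(a_1),...,t_i(a_k)$.
\item If it is multilinear with scales $(t_i)$ and is not additive, then $R$ locally depends only on the ratios of these differences.
\item If it is linear fractional with scales $(t_i)$ and is not multilinear, then $R$ locally depends only on the cross-ratios of these numbers.
\end{enumerate}

The next corollary applies to any theory of risk or intensity that has certainty equivalents or midpoints lying strictly between the two outcomes.

\head{Corollary 1} In a regular society, suppose that each $i\in\{0,...,n\}$ assigns to all levels $a<b$ a level $M_i(a,b)\in(a,b)$, and that $M_0(s(a),s(b))=s(M_i(a,b))$ for every section $s=s_{i,y}$. Then the society is multilinear, and it is additive if $n=2$. If it is not additive, then there is $\lambda\in(0,1)$ such that, in the multilinear scales,
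\[t_i(M_i(a,b))=(1-\lambda)t_i(a)+\lambda t_i(b)\]
for every $i$ and all $a<b$ sufficiently close to any given level.

\gap
We now return to the two classical theories. Let $\delta_x$ be the lottery that gives $x$ for sure, and let $[x,y]$ be the improvement from $y$ to $x$. An NM utility function $u_i^*$ ranks lotteries by its expectation. An Alt's utility function $u_i$ ranks improvements by $u_i(x)-u_i(y)$. Harsanyi's axiom (i) says that two lotteries that are indifferent for everyone are socially indifferent. Harvey's axiom (I) says the same of two improvements. Their one-person parts require the following, whenever all individuals other than $i$ are indifferent among $x,y,z$.
\begin{enumerate}
\item[(i$'$)] If $\frac12\delta_x+\frac12\delta_z\sim_i\delta_y$, then $\frac12\delta_x+\frac12\delta_z\sim_0\delta_y$.
\item[(I$'$)] If $[x,y]=_i[y,z]$, then $[x,y]=_0[y,z]$.
\end{enumerate}
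Put $e_\alpha(t)=(e^{\alpha t}-1)/\alpha$ for $\alpha\neq 0$, and $e_0(t)=t$.

\head{Theorem 3} In a regular society, suppose that each $i\in\{0,...,n\}$ has an NM utility function $u_i^*$ and an Alt's utility function $u_i$, both continuous and strictly increasing functions of $w_i$. If (i$'$) and (I$'$) hold, then exactly one of the following is true.
\begin{enumerate}[1)]
\item For every $i\in\{0,...,n\}$, $u_i^*$ is a positive affine transform of $u_i$.
\item The society is additive with scales $(t_i)$, and there are $\alpha\neq\beta$ such that for every $i\in\{0,...,n\}$, up to positive affine transforms,
\[u_i^*=e_\alpha(t_i),\qquad u_i=e_\beta(t_i).\]
\end{enumerate}
Conversely, (i$'$) and (I$'$) hold in every instance of 2).

\gap
An example shows the mechanism. Let $U=\R^3_{++}$ and $W=w_1+w_2w_3$, and let $M_i$ be as in Corollary 1. Respect for person 2 means that
\[M_0(w_1+w_3a,\,w_1+w_3b)=w_1+w_3M_2(a,b).\]
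Varying $w_1$ and $w_3$, we see that $M_0$ commutes with affine maps, so it divides every interval in a fixed ratio. If $M_0$ is the midpoint with respect to a continuous utility function, this forces that function to be affine in $w_0$. The argument is the same for NM utility and for Alt's utility, so the two coincide. If instead $W=w_1+w_2$, then $M_0$ need only commute with translations, and every $e_\alpha$ passes this test.

\gap\noindent
{\bf NOTE}: In general, we call $s_{i,y'}\circ s_{i,y}^{-1}$ a {\bf change of background}. It describes how social levels move when the circumstances of the people other than $i$ change. By (\ref{respect}), it preserves $R_0$. Proposition 1 shows that the maps preserving $R_0$ either are locally of one of three classical types, or are so numerous that locally only the order is preserved.

\section{Discussion}
\subsection{Which Part of Harsanyi's Axiom Produces Coincidence}
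Hosoya objects to axiom (i) because it makes the society share each person's attitude to his or her own risks. For fair lotteries, this is (i$'$). Theorem 3 measures its force. In a society that is not additive, (i$'$) and (I$'$) already give coincidence. In an additive society, which is Hosoya's setting, they reduce the gap between the two utility profiles to the two numbers $\alpha,\beta$, but do not close it.

The gap is closed by a part of the axioms that involves two people. In case 2), let persons 1 and 2 each gain a small $d>0$ in their scales with probability one half. Everyone is indifferent between perfect positive and perfect negative correlation of the gains. Axiom (i) therefore requires
\[e_\alpha(t)+e_\alpha(t+2d)=2e_\alpha(t+d),\]
where $t$ is the initial value of $t_0$. Thus $\alpha=0$. Axiom (I) requires the gain of person 1 to be an equally strong social improvement with or without the gain of person 2, which gives $\beta=0$ in the same way. So the full axioms exclude case 2), and we recover Hosoya's theorem.

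It follows that one can keep Harvey's axiom and non-paternalism, and still distinguish NM utility from Alt's utility. The only way is $\beta=0$ and $\alpha\neq 0$, which is the multiplicative form of Keeney and Raiffa (1976). For $\alpha<0$, such a society agrees with each member about private risks. However, it evaluates a shock common to all members with the coefficient $n\alpha$, so it is more careful than they are about common risks.

\subsection{The Three Classes Are Distinct}
In an additive society, every change of background is a translation in $t_0$. For $W=w_1+w_2w_3$, the sections of person 2 at $(w_1,w_3)=(2,1)$ and $(1,2)$ give the change of background $w\mapsto 2w-3$. It fixes $3$ and is not the identity, so this multilinear society is not additive.

Next, let $W=w_1+w_2w_3/(w_2+w_3)$ on $\R^3_{++}$, which is linear fractional. If it were multilinear, all changes of background would be affine in one scale $t_0$. Those of person 1 are translations of $w_0$, so we could take $t_0=e_\alpha(w_0)$ by Lemma 1(a) in the appendix. Those of person 2 include a M\"obius map with a finite pole. Such a map is not affine in any $e_\alpha$, as analytic continuation to the pole shows.

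\subsection{Limits of the Results}
Regularity excludes the maximin order, and societies whose utility profiles form a set with empty interior. Theorem 2 concerns nearby levels only.

Also, ``not locally ordinal'' cannot be replaced by ``not ordinal'' in Theorem 1. Let $W=w_1+w_2+\rho(w_1,w_2)$ on $\R^2$. Here $\rho\not\equiv 0$ is smooth, has period one in each variable, has a small gradient, and vanishes unless both variables are within $1/8$ of an integer. Every section commutes with the unit shift, so the society respects the threshold judgement ``$a>b+1$''. But some change of background agrees on an interval, and not everywhere, with the translation by $1/2$, which is another change of background. This cannot happen in a linear fractional society.

\section{Conclusion}
We classified the regular societies that can leave a cardinal judgement to the one person whom it concerns. They are additive, multilinear or linear fractional, and no new class appears when the judgement compares more than four states. Their orders over sure states determine scales that locally govern every judgement they respect. For continuous NM and Alt's utilities, non-paternalism yields coincidence outside one explicit family of additive societies. Within this framework, anyone who wants both non-paternalism and the distinction drawn by Luce and Raiffa must accept an additive ethical order.

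\appendix
\section{Proofs}
\subsection{Known Results and Two Lemmas}
All intervals below are nondegenerate. We use three published results.

\head{Theorem (Narens, 1981; Alper, 1987)} Let $G$ be a transitive group of increasing homeomorphisms of an open interval. Suppose that, for some $N$, only the identity fixes $N$ distinct points. Then there is a scale onto $\R$ in which $G$ consists of affine maps and contains all translations.

\head{Theorem (mountain climbing; see Goodman et al., 1989)} Let $e$ be continuous and piecewise linear on $[s_1,s_2]$, with $e(s_1)=e(s_2)<e(s)$ for $s_1<s<s_2$. Then there are continuous $\gamma_1,\gamma_2:[0,1]\to[s_1,s_2]$ with $e\circ\gamma_1=e\circ\gamma_2$, $\gamma_1(0)=\gamma_2(0)$, $\gamma_1(1)=s_1$ and $\gamma_2(1)=s_2$.

\head{Theorem (local groups)} A local topological group on a neighborhood of $0$ in $\R$ is locally isomorphic to $(\R,+)$.\footnote{This is classical. It is also the one-dimensional case of the theorem of Goldbring (2010) that every locally Euclidean local group is locally isomorphic to a Lie group.}

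\gap
The first lemma collects two standard functional equations.

\head{Lemma 1} Let $F$ be a scale on an open interval $J$.
\begin{enumerate}[(a)]
\item Suppose that each point has a neighborhood on which $F(t+s)=A(s)F(t)+C(s)$ for all small $s\ge0$. Then $F$ is a positive affine transform of some $e_\alpha$.
\item Suppose that, for all $w\in J$ and $\lambda\in(0,1)$, $F$ conjugates the map $z\mapsto w+\lambda(z-w)$, $z\le w$, to an affine map. Then $F$ is affine.
\end{enumerate}

\noindent{\bf Proof of Lemma 1}. (a) Evaluating at two values of $t$ shows that $A>0$ and that $A,C$ are continuous. Integrating the equation in $s$ shows that $F$ is $C^1$, and then that it is $C^2$. Now $F'(t+s)=A(s)F'(t)$. Hence $F'$ never vanishes, and $F''/F'$ is constant.

(b) The function $\phi(d)=F(w)-F(w-d)$ satisfies $\phi(\lambda d)=A(\lambda)\phi(d)$, so $\phi(d)=cd^{\gamma}$ with $c,\gamma>0$ depending on $w$. Hence $F$ has a finite positive derivative throughout $J$. At $w$ this forces $\gamma=1$. $\blacksquare$

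\head{Lemma 2} For $a\le p<q\le b$, let $\sigma_{p,q}$ be an increasing homeomorphism from $[a,b]$ onto $[p,q]$. Suppose that $\sigma_{p,q}$ is continuous in $(p,q)$ for the uniform metric, that $\sigma_{a,b}$ is the identity, and that the family is closed under composition. Then there is a scale on $[a,b]$ in which all $\sigma_{p,q}$ are affine.

\head{Proof of Lemma 2} Call the maps $\sigma_{p',q'}\circ\sigma_{p,q}^{-1}$ \emph{canonical}. There is exactly one canonical map between any two compact subintervals, and it depends continuously on their endpoints. Compositions and inverses of canonical maps are canonical. So are restrictions, since for $[r,s]\subset[p,q]$ we have $\sigma_{r,s}=\sigma_{p,q}\circ\sigma$ for some $\sigma$ in the family.

Let $\sigma$ be a member of the family other than the identity. The intervals $\sigma^N([a,b])$ decrease to a set $[p,q]$ whose endpoints are fixed by $\sigma$. If $p<q$, then $\sigma^N\to\sigma_{p,q}$. This limit fixes $p,q$ and sends $a,b$ to $p,q$, so $[p,q]=[a,b]$ and $\sigma$ is the identity, a contradiction. Hence $\sigma^N([a,b])$ shrinks to a point. By conjugation, we obtain:
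\begin{equation}\label{two}
\mbox{\parbox{0.8\textwidth}{a canonical map of an interval into itself that has two fixed points is the identity.}}
\end{equation}

We now extend the structure to $\R$. Choose a member $\theta$ of the family that maps $[a,b]$ into $(a,b)$, and let $o$ be its fixed point. Extend $\theta$ to a homeomorphism of $\R$ with slope $1/2$ outside $[a,b]$. Then $\theta^N\to o$ uniformly on bounded sets. For compact intervals $J,J'\subset\R$, define the canonical map $J\to J'$ as $\theta^{-N}\circ\phi_N\circ\theta^N$, where $N$ is large and $\phi_N$ is the canonical map $\theta^N(J)\to\theta^N(J')$. This does not depend on $N$, because $\theta$ is canonical on $[a,b]$. All the properties above persist, and $\theta$ is canonical on every compact interval.

Let $f:[p,q]\to[p',q']$ be canonical and let $r>q$. We claim that $f$ has exactly one canonical extension to $[p,r]$. For $r'\ge q'$, let $\psi(r')$ be the image of $q'$ under the canonical map $[p',r']\to[p,r]$. Then $\psi$ is continuous and $\psi(q')=r$. For $r'=\theta^{-N}(b)$, the value $\psi(r')$ is the image of $\theta^N(q')$ under the canonical map $[\theta^N(p'),b]\to[p,r]$. It tends to $p$, because $\theta^N(p')$ and $\theta^N(q')$ both tend to $o<b$. Hence $\psi(r')=q$ for some $r'$, which gives an extension. It is unique by (\ref{two}). Extensions to the left are treated symmetrically.

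Thus $f$ extends uniquely to a map of $\R$ that is canonical on each compact interval. The same holds for $f^{-1}$, so the extension is a homeomorphism. These homeomorphisms form a transitive group in which only the identity fixes two points. The theorem of Narens and Alper gives the scale. $\blacksquare$

\subsection{Classification of Local Transformations}
Let $I$ be an open interval. Let $\Gamma$ be a set of increasing homeomorphisms between subintervals of $I$ that contains the identity and is closed under restriction, composition and inversion. A {\bf drift} on an open interval $N$ is a family $h_s\in\Gamma$, $|s|<\varepsilon$, of maps defined on $N$, such that $h_0$ is the identity and $h_s(z)$ is continuous in $(s,z)$ and strictly increasing in $s$. For an interval $B$, let $\Gamma_B$ be the set of members of $\Gamma$ between compact subintervals of $B$.

\head{Proposition 1} Suppose that every point of $I$ has a neighborhood with a drift. Then there is an open interval $B\subset I$ for which one of the following holds. In the last three cases, the statement refers to a suitable scale on $B$, and to maps between compact subintervals of $B$.
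\begin{enumerate}
\item[(O)] For every $j$, any strictly increasing $j$-tuple in $B$ is sent to any other by a member of $\Gamma$.
\item[(T)] $\Gamma_B$ contains all translations and only affine maps. Moreover, let $g_y\in\Gamma_B$ have a common domain and depend continuously on a Euclidean parameter $y$, with $g_{y_0}$ the identity. Then $g_y$ is a translation for $y$ near $y_0$.
\item[(A)] $\Gamma_B$ is the set of all increasing affine maps.
\item[(P)] $\Gamma_B$ is the set of all increasing M\"obius maps.
\end{enumerate}

\noindent{\bf Proof of Proposition 1}. A \emph{deformation} of $[a,b]$ is a set $K$ of members of $\Gamma$ with domain $[a,b]$ that contains the identity and is compact and connected in the uniform metric. We say that $K$ \emph{fixes} a point if all its members do.

Let $L_a(q,q')$ be the set of maps from $[a,q]$ onto $[a,q']$ that belong to some deformation fixing $a$. Taken together, these sets are closed under restriction to intervals $[a,r]$, under composition, and under inversion. Indeed, if $g\in K$ and $K'$ is a deformation of the range of $g$, then $K\cup K'g$ and $Kg^{-1}$ are deformations. For the same reason, the union $G[a,b]$ of all deformations of $[a,b]$ that fix both endpoints is a group. A member of $\Gamma$ that maps $[a,b]$ onto $[a',b']$ conjugates $G[a,b]$ to $G[a',b']$. We proceed in six steps.

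\head{Step 1} Let $K$ be a deformation of $[a,b]$ that fixes $a$, and let $z\in(a,b]$. Suppose that $z=b$ or that $K$ fixes $b$. If $g\in K$ fixes $z$, then $g$ belongs to a deformation that fixes $z$ and every point fixed by $K$.

\head{Proof of Step 1} Define
\[C=\{f_1\circ f_2^{-1}\circ f_3\mid f_1,f_2,f_3\in K,\ f_1(z)=z,\ f_2(z)=f_3(z)\}.\]
By assumption, $f_2$ and $f_3$ have the same range here, so the composition is defined. It depends continuously on $(f_1,f_2,f_3)$. Thus $C$ is a compact subset of $\Gamma$. It contains $g$ and the identity, and its members fix $z$ and every point fixed by $K$. It suffices to show that $g$ and the identity lie in one component of $C$.

Let $\delta>0$. Join the identity to $g$ by a finite chain in $K$ with steps shorter than $\delta$, and interpolate linearly. We obtain a path $p_s$ of continuous and strictly increasing maps within $\delta$ of $K$, each fixing the points fixed by $K$. The function $e(s)=p_s(z)$ is piecewise linear and equals $z$ at both ends. Let $(s_1,s_2)$ be one of the finitely many components of $\{e\neq z\}$. Apply the mountain climbing theorem to $e$ or $-e$, and replace this part of the path by
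\[r\mapsto p_{s_1}\circ p_{\gamma_1(r)}^{-1}\circ p_{\gamma_2(r)},\qquad 0\le r\le 1,\]
which also runs from $p_{s_1}$ to $p_{s_2}$. Every map on the new path has the form $f_1\circ f_2^{-1}\circ f_3$, where each $f_l$ is within $\delta$ of $K$, $f_1(z)=z$, $f_2(z)=f_3(z)$, and $f_2,f_3$ have the same range. By compactness of $K$, the distance of such maps from $C$ tends to zero uniformly as $\delta\to0$. Therefore the identity and $g$ are joined by chains in $C$ with arbitrarily short steps. In a compact metric space, this places them in one component. $\blacksquare$

\gap
Step 1 gives $L_a(b,b)=G[a,b]$. Next, let $H$ be the subgroup of $G[a,b]$ that fixes each point of a given finite set. Repeated use of Step 1 shows that $H$ is a union of deformations. This has two consequences.
\begin{enumerate}
\item[(H1)] If $H$ fixes $p<q$, then its members restrict to members of $G[p,q]$.
\item[(H2)] If $H$ fixes $p<q$ and no point between them, then it is transitive on $(p,q)$.
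\end{enumerate}
For (H2), note that the orbits are connected. An orbit that is not a point has an interior point, and hence is open. So the orbits partition $(p,q)$ into open sets.

\head{Step 2} If every deformation that fixes its left endpoint also fixes its right endpoint, then (T) holds.

\head{Proof of Step 2} By restriction, a deformation that fixes its left endpoint consists of the identity alone. Take a drift $h_s$ on $N$. Let $g_y\in\Gamma$ be a continuous family on a compact interval $[a,b]\subset N$, with $g_{y_0}$ the identity. For $y$ in a small closed ball around $y_0$, there is a unique $\tau(y)$ with $h_{\tau(y)}(a)=g_y(a)$, and $\tau$ is continuous. The maps $h_{\tau(y)}^{-1}\circ g_y$ form a deformation that fixes $a$. Hence
\begin{equation}\label{drift}
g_y=h_{\tau(y)}\quad\mbox{on }[a,b].
\end{equation}
Apply this to the families $h_s\circ h_{s'}$ and $h_s^{-1}$. It defines a continuous product and inverse for parameters near $0$. Evaluation at a point $z_0\in(a,b)$ verifies the axioms of a local group. So, after an increasing change of parameter, $h_s\circ h_{s'}=h_{s+s'}$ on $[a,b]$ for small $s,s'$. In the scale $h_s(z_0)\mapsto s$ on a small interval $B$ around $z_0$, the drift consists of translations. Hence $\Gamma_B$ contains all translations, and (\ref{drift}) gives the claim on continuous families.

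Finally, let $f\in\Gamma_B$. On any compact interval inside the interior of its range, $f\circ h_s\circ f^{-1}$ is a translation for small $s$. So $f(z+s)-f(z)$ is locally independent of $z$, and $f$ is affine. $\blacksquare$

\gap
From now on, we assume that the hypothesis of Step 2 fails.

\head{Step 3} There is an interval $[a,b]$ such that $L_a(q,q')\neq\emptyset$ for all $q,q'\in(a,b]$, and any compact subinterval is mapped onto any other by a member of $\Gamma$.

\head{Proof of Step 3} Taking an inverse if necessary, we find $a<b'<b$ with $L_a(b,b')\neq\emptyset$. The set $O=\{q\mid L_a(b,q)\neq\emptyset\}$ is an interval. Let $c=\inf O<b$, and suppose that $c>a$. Then $c\notin O$, since $f\in L_a(b,c)$ would give $f(c)\in O$ and $f(c)<c$. Any $g\in L_a(b,q)$ maps $(c,b]$ into $O$, so $g(c)\ge c$. If $g(c)>c$, then $g(c)\in(c,q]\subset O$, and the restriction of $g$ to $[a,c]$ gives $c\in O$. Thus $g(c)=c$. So every deformation of $[a,b]$ that fixes $a$ also fixes $c$, and we may replace $a$ by $c$. This proves the first claim, which remains true if we lower $b$.

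Take a drift near $a$. Lower $b$ so that the drift is defined on $[a,b]$ and every $p\in[a,b]$ equals $h_{s(p)}(a)$ for some $s(p)\ge0$. Then $h_{s(p)}^{-1}$ maps $[p,q]\subset[a,b]$ onto an interval $[a,q']$ with $q'\le b$. The second claim follows from the first. $\blacksquare$

\gap
Fix this interval and put $G=G[a,b]$. By Step 3, $G[p,q]$ is conjugate to $G$ for all $[p,q]\subset[a,b]$. Call $G$ \emph{$j$-transitive} if it is transitive on strictly increasing $j$-tuples in $(a,b)$. If it is $j$-transitive for all $j$, then (O) holds. Otherwise, let $j\ge0$ be the largest such number.

\head{Step 4} Either $G$ is trivial, or it acts freely and transitively on $(a,b)$.

\head{Proof of Step 4} Let $H$ be the stabilizer of $j$ points of $(a,b)$. These points cut $(a,b)$ into $j+1$ gaps. If $H$ were transitive on one of the gaps, $G$ would be $(j+1)$-transitive. So by (H2), $H$ fixes a point in every gap. By conjugation, the same is true of the stabilizer of any $j$ interior points in any $G[p,q]$ with $[p,q]\subset[a,b]$.

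Let $E$ be the closed set of points fixed by $H$. It has at least $j+2$ elements. Suppose that $(p',q')$ is a component of $[a,b]\setminus E$. Choose $j+2$ points of $E$ that include $p'$ and $q'$, and let $p,q$ be the extreme ones. By (H1), $H$ restricts into the stabilizer in $G[p,q]$ of the other $j$ points, and $(p',q')$ is one of their gaps. Hence $H$ fixes a point of $(p',q')$, a contradiction. So $H$ is trivial.

This proves the claim if $j\le1$. If $j\ge2$, the theorem of Narens and Alper shows that $G$ is the full increasing affine group in some scale. By conjugation, for each $c\in(a,b]$, so is $G[a,c]$ in some scale $x_c:(a,c)\to\R$. Let $c'\in(a,c)$. By (H1), the stabilizer of $c'$ in $G[a,c]$ restricts to a subgroup of $G[a,c']$. This subgroup is the group of translations in the scale $-\log(x_c(c')-x_c)$. It acts freely and transitively, so it is also the group of translations in $x_{c'}$. By Cauchy's equation, these two scales are affinely related.

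Write $x=x_b$, and choose $c,c'$ with $x(c)=0$ and $x(c')=-1$. Passing from $b$ to $c'$ directly, we find that $x_{c'}$ is affine in $\log(-1-x)$. Passing through $c$, we find that it is affine in $\log\log(-x)$. This is impossible, as $x\to-\infty$ shows. $\blacksquare$

\head{Step 5} If $G$ is trivial, then (A) holds.

\head{Proof of Step 5} Since $L_a(b,b)=G$, each nonempty $L_a(b,q)$ has a single element $D_q$. Let $q_0\in(a,b)$, and let $K$ be a deformation that fixes $a$ and contains $D_{q_0}$. Evaluation at $b$ is continuous and injective on the compact set $K$, and its image contains $[q_0,b]$. Hence $D_q$ is continuous in $q\in(a,b]$.

In the notation of Step 3, put $\sigma_{p,q}=h_{s(p)}\circ D_{q'}$. This map sends $[a,b]$ onto $[p,q]$, is continuous in $(p,q)$, and is the identity for $(p,q)=(a,b)$. Given two such maps $\sigma,\sigma'$, let $\sigma''$ be the one with the same range as $\sigma\circ\sigma'$. Moving the parameters of $\sigma$ and $\sigma'$ linearly to $(a,b)$ joins $(\sigma'')^{-1}\circ\sigma\circ\sigma'$ to the identity through members of $\Gamma$ that fix $a$ and $b$. So this map lies in $G$, and $\sigma\circ\sigma'=\sigma''$. By Lemma 2, there is a scale in which $\Gamma$ contains all increasing affine maps between compact subintervals of $B=(a,b)$.

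Conversely, let $f\in\Gamma_B$, and let $[p,w]$ lie in its domain. Conjugating by $f$ the affine contractions of $[p,w]$ toward $w$ gives a path in $\Gamma_B$ that starts at the identity. Follow each map on this path by the affine map that returns its range to $[f(p),f(w)]$. The result is a path in the trivial group $G[f(p),f(w)]$. So the conjugates are affine, and $f$ is affine by Lemma 1(b). $\blacksquare$

\head{Step 6} If $G$ acts freely and transitively on $(a,b)$, then (P) holds.

\head{Proof of Step 6} By the theorem of Narens and Alper, $G$ is the group of translations in some scale. Fix $p_0\in(a,b)$. For $p_0\le p<q\le b$, there is exactly one $g_{p,q}\in L_a(b,q)$ that sends $p_0$ to $p$. To see that it is continuous in $(p,q)$, take a deformation $K$ that fixes $a$ and meets $L_a(b,p_0)$. We can write $g_{p,q}=f\circ g$, where $f\in K$, $f(b)=q$, and $g\in G$ sends $p_0$ to $f^{-1}(p)$. If $(p,q)$ stays in a compact set, then $f^{-1}(p)$ stays in a compact subset of $(a,b)$. So $g_{p,q}$ stays in a compact subset of $KG$. On that subset, evaluation at $(p_0,b)$ is continuous and injective, and continuity follows.

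By uniqueness, the restrictions of the maps $g_{p,q}$ to $[p_0,b]$ are closed under composition. Lemma 2 gives a scale on $[p_0,b]$ in which they are affine. By Lemma 1(b), the scales obtained for different $p_0$ are affinely related where both are defined. Letting $p_0$ decrease to $a$, we obtain a scale $x$ on $(a,b]$ in which every member of every $L_a(q,q')$ with $q,q'\le b$ is affine. Moreover, $\Gamma$ contains all increasing $x$-affine maps between compact subintervals of $B=(a,b)$. Since $G[a,q]$ is transitive on $(a,q)$, the scale $x$ is unbounded below, and $G[a,q]$ is the group of all dilations about $x(q)$.

Call a scale $y$ on $(p,q]$ \emph{adapted} if it is unbounded below and, for every $r\in(p,q]$, $G[p,r]$ is the group of dilations about $y(r)$. Thus $x$ is adapted on $(a,b]$. Members of $\Gamma$ carry adapted scales to adapted scales, so each $(p,q]\subset(a,b]$ has one by Step 3. By Lemma 1(b), it is unique up to a positive affine transform. Its restriction to $(p,r]$ is again adapted.

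Identify $B$ with its image under $x$, and add a constant to $x$ so that $[0,1]\subset B$. Let $y$ be adapted on $(0,1]$. For $\lambda\in(0,1)$, the map $z\mapsto\lambda z$ is in $\Gamma$, so $y(\lambda z)$ is affine in $y(z)$. Apply Lemma 1(a) to $y(e^t)$. Since $y$ is unbounded below, we may take
\[y(z)=\log z\qquad\mbox{or}\qquad y(z)=-z^{-\mu}\ \mbox{ with }\mu>0.\]
Affine maps transport this scale, so $y(z-p)$ is adapted on $(p,q]$ for each $[p,q]\subset B$. Consequently, every $f\in\Gamma_B$ defined on $[p,q]$ satisfies
\begin{equation}\label{adapt}
y(f(p+s)-f(p))=Ay(s)+C,\qquad 0<s\le q-p,
\end{equation}
for some constants $A,C$.

Take $f\in G[0,1]$ other than the identity. It is a dilation in $y$, so it is analytic on $(0,1)$ with $f'>0$. It fixes $0$ and $1$, so it is not affine. Choose $p\in(0,1)$ with $f''(p)\neq0$. Then
\[f(p+s)-f(p)=f'(p)\,s\,(1+\kappa s+O(s^2)),\qquad\kappa\neq0.\]
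If $y=\log$, then (\ref{adapt}) forces $A=1$ and $\kappa=0$, a contradiction. So $y$ is a power, and (\ref{adapt}) becomes
\[1-\mu\kappa s+O(s^2)=A'+C's^{\mu}\]
for constants $A',C'$. This forces $\mu=1$. Now (\ref{adapt}) says that every $f\in\Gamma_B$ is a M\"obius map. Conversely, $G[p,q]$ is the group of all increasing M\"obius maps of $[p,q]$ onto itself, and composing with affine maps gives all the others. $\blacksquare$

\gap
Steps 2--6 cover all cases, and Proposition 1 follows. $\blacksquare$

\subsection{Proof of Theorem 1}
In an additive society, every section is a translation in the scales $(t_i)$. In a multilinear society it is an affine map, and in a linear fractional society it is a M\"obius map. So the society respects, in turn, the difference of two values of $t_i$, the ratio of differences of three values, and the cross-ratio of four values. We assign a special verdict when the three or four values are not distinct, and ignore extra arguments when $k>4$. These judgements are cardinal, which proves sufficiency.

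For necessity, let the society respect a cardinal judgement $R$. Regard $I_0,...,I_n$ as disjoint. Let $\Gamma$ consist of all increasing homeomorphisms $g$ from a subinterval of some $I_i$ onto a subinterval of some $I_j$ such that
\[R_j(g(a_1),...,g(a_k))=R_i(a_1,...,a_k)\]
on the domain of $g$. This set is closed under restriction, composition and inversion. By (\ref{respect}), it contains all sections. For $p\in U$, the changes of background
\[h_s=W(\cdot,p_2+s,p_3,...,p_n)\circ W(\cdot,p_2,p_3,...,p_n)^{-1}\]
form a drift near $W(p)$. So Proposition 1 applies to the members of $\Gamma$ within $I_0$, and gives an interval $B$.

Call two points equivalent if a member of $\Gamma$ defined near the first sends it to the second. Because of the drifts, the equivalence classes in $I_0$ are open, so there is only one. Because of the sections, it also contains every $I_i$. Hence every point of every $I_i$ has a neighborhood that some $g\in\Gamma$ maps into $B$.

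In particular, $R_0$ is not ordinal on $B$, since otherwise $R$ would not be cardinal. This excludes (O). It excludes (P) if $k\le3$, since in that case $\Gamma_B$ is transitive on increasing triples. Likewise, it excludes (A) if $k=2$. It remains to show that (T), (A) and (P) make the society additive, multilinear and linear fractional, respectively.

Let $\xi$ be the scale on $B$. The local scales $\xi\circ g$ cover each $I_i$. Where two of them overlap, they differ by an increasing affine map in cases (T) and (A), and by a M\"obius map in case (P). Since $I_i$ is an interval, we can continue one of them along all of $I_i$, adjusting each local scale to agree with the preceding one. This gives a real scale $t_i$ in cases (T) and (A), and a continuous, locally injective map $t_i$ into the projective line in case (P). In the scales $(t_i)$, each member of $\Gamma$ is locally affine or locally M\"obius, respectively. Its domain is connected, so it is given by a single such map. This applies to the sections, and settles case (P).

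In the other cases, let $F=t_0\circ W\circ(t_1^{-1},...,t_n^{-1})$. Its domain is open and connected, and $F$ is affine in each variable separately. By interpolation, on each open box it is a polynomial of degree one in each variable. These polynomials agree on overlapping boxes, so they are all the same. This settles case (A).

In case (T), consider $s_{i,y}\circ s_{i,y_0}^{-1}$ on a small compact interval, for $y$ near $y_0$. Conjugating into $B$ by a member of $\Gamma$, which is affine, we see from (T) that these maps are translations in $t_0$. So the slope of $s_{i,y}$ is locally constant in $y$. Hence all partial derivatives of $F$ are positive constants. Absorbing them and the constant term into the scales gives $t_0=t_1+\cdots+t_n$. $\blacksquare$

\subsection{Proof of Theorem 2 and Corollary 1}
(a) The drifts $h_s$ preserve $R_0$, and near any given level they realize all small translations of $t_0$. This gives the claim for $R_0$. The sections are translations, so they transfer it to each $R_i$.

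(b) Let $R'$ be the judgement that reports both the verdict of $R$ and the ratio of differences of $t_i$, with extra arguments ignored. It is respected and cardinal. Apply the proof of Theorem 1 to $R'$. Since the society is not additive, (A) or (P) holds. Hence each point of each $I_i$ has a neighborhood $N$ in which any compact interval is mapped onto any other by a map that preserves $R'$. Take two lists in $N^k$ that are ordered alike and have the same ratios of differences. Choose such a map that matches their smallest entries and their largest entries. It preserves the ratios, so it matches all entries. It also preserves $R$, so the two verdicts are equal.

(c) Use the cross-ratio in $R'$. Since the society is not multilinear, (P) holds. Take $N$ so small that $t_i$ is injective on it. We can now also match one intermediate entry, if there is one, and the cross-ratios determine the rest. This proves Theorem 2.

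For Corollary 1, let $R_i(a,b,c)$ say whether $a<b$ and $c=M_i(a,b)$. This is a cardinal judgement on three states, and the society respects it. By Theorem 1, the society is multilinear. If $n=2$, write $t_0=A+Bt_1+Ct_2+Dt_1t_2$. The case $D=0$ is additive. Otherwise,
\[Dt_0+BC-AD=(Dt_1+C)(Dt_2+B).\]
The two factors are slopes of sections, so they are positive. Taking logarithms and dividing by $D$ gives additive scales.

If the society is not additive, Theorem 2(b) shows that $M_i$ divides all small intervals near a given level in one ratio $\lambda$. This ratio is locally constant on $I_i$, and hence constant. It is the same for all $i$ because the sections are affine. $\blacksquare$

\subsection{Proof of Theorem 3}
Regard $u_i^*$ and $u_i$ as scales on $I_i$. Let $R_i(a,b,c)$ report whether $c$ is the $u_i^*$-midpoint of $a$ and $b$, and whether it is their $u_i$-midpoint. The domain of a section is an interval, so it contains both midpoints of any two of its points. By (i$'$) and (I$'$), the section sends them to the social midpoints. Midpoints are unique, so the society respects $R$. This is a cardinal judgement on three states. Hence (T) or (A) holds in the proof of Theorem 1, and we use the scales $(t_i)$ constructed there. Each member of $\Gamma$ preserves both kinds of midpoint. By Jensen's equation, it is affine in $(u_i^*)$ and in $(u_i)$, as well as in $(t_i)$.

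In case (A), Lemma 1(b) shows that $u_0^*$ and $u_0$ are affine in $t_0$ on $B$. Members of $\Gamma$ transfer this to a neighborhood of every point of every $I_i$. Thus $u_i^*$ and $u_i$ are both affine in $t_i$, and 1) holds.

In case (T), we have $t_0=\sum_it_i$, and the drifts realize all small translations of $t_0$. By Lemma 1(a), $u_0^*$ and $u_0$ are positive affine transforms of $e_\alpha(t_0)$ and $e_\beta(t_0)$ for some $\alpha,\beta$. On a section, $t_0=t_i+c$, and $e_\alpha(t_i+c)$ is a positive affine transform of $e_\alpha(t_i)$. So $u_i^*$ is locally, and hence globally, a positive affine transform of $e_\alpha(t_i)$. The same holds for $u_i$ and $e_\beta(t_i)$. This gives 1) if $\alpha=\beta$, and 2) otherwise.

The alternatives exclude each other, since $e_\alpha$ and $e_\beta$ are not affinely related on any interval when $\alpha\neq\beta$. Finally, in any instance of 2), each section is affine in both utility profiles, which gives (i$'$) and (I$'$). $\blacksquare$

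\section*{References}
\begin{description}
\item{[1]} Alper, T. M. 1987. A Classification of All Order-Preserving Homeomorphism Groups of the Reals That Satisfy Finite Uniqueness. J. Math. Psychol. 31, 135-154.

\item{[2]} Alt, F. 1936. \"Uber die Messbarkeit des Nutzens. Zeitschrift f\"ur National\"okonomie 7, 161-169.

\item{[3]} Bleichrodt, H., Doctor, J. N., Filko, M., Wakker, P. P. 2011. Utility Independence of Multiattribute Utility Theory Is Equivalent to Standard Sequence Invariance of Conjoint Measurement. J. Math. Psychol. 55, 451-456.

\item{[4]} Dyer, J. S., Sarin, R. K. 1979. Measurable Multiattribute Value Functions. Oper. Res. 27, 810-822.

\item{[5]} Fishburn, P. C. 1984. Multiattribute Nonlinear Utility Theory. Manag. Sci. 30, 1301-1310.

\item{[6]} Fleurbaey, M., Mongin, P. 2016. The Utilitarian Relevance of the Aggregation Theorem. Am. Econ. J. Microecon. 8, 289-306.

\item{[7]} Giblin, J., Markovic, V. 2006. Classification of Continuously Transitive Circle Groups. Geom. Topol. 10, 1319-1346.

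\item{[8]} Goldbring, I. 2010. Hilbert's Fifth Problem for Local Groups. Ann. Math. 172, 1269-1314.

\item{[9]} Goodman, J. E., Pach, J., Yap, C. K. 1989. Mountain Climbing, Ladder Moving, and the Ring-Width of a Polygon. Am. Math. Mon. 96, 494-510.

\item{[10]} Harsanyi, J. C. 1955. Cardinal Welfare, Individualistic Ethics, and Interpersonal Comparisons of Utility. J. Political Econ. 63, 309-321.

\item{[11]} Harvey, C. M. 1999. Aggregation of Individuals' Preference Intensities into Social Preference Intensity. Soc. Choice Welf. 16, 65-79.

\item{[12]} Hosoya, Y. 2023. Utilitarian Theorems and Equivalence of Utility Theories. arXiv:2304.09973.

\item{[13]} Keeney, R. L., Raiffa, H. 1976. Decisions with Multiple Objectives. Wiley, New York.

\item{[14]} Luce, R. D., Raiffa, H. 1957. Games and Decisions. Wiley, New York.

\item{[15]} Miyamoto, J. M., Wakker, P. P. 1996. Multiattribute Utility Theory without Expected Utility Foundations. Oper. Res. 44, 313-326.

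\item{[16]} Mongin, P., Pivato, M. 2015. Ranking Multidimensional Alternatives and Uncertain Prospects. J. Econ. Theory 157, 146-171.

\item{[17]} Mori, J. 2026. Individual Sovereignty and Other-Regarding Preferences. arXiv:2606.25904.

\item{[18]} Narens, L. 1981. On the Scales of Measurement. J. Math. Psychol. 24, 249-275.

\item{[19]} Sen, A. 1976. Welfare Inequalities and Rawlsian Axiomatics. Theory Decis. 7, 243-262.
\end{description}

\end{document}
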